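\documentclass[11pt,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ul}{\underline}
\newcommand{\tmax}{t_{\mathrm{max}}}
\newcommand{\ninf}[1]{\|#1\|_\infty}
\newcommand{\ntwo}[1]{\|#1\|_2}

\title{Round-off in a Wave Equation Program:\\
Worst-Case Bounds, and Subquadratic Bounds\\
in Fixed Point with Dithered Initial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boldo, Cl\'ement, Filli\^atre, Mayero, Melquiond and Weis verified a C program
that solves the 1D wave equation, with zero initial velocity, by the
second-order centered explicit scheme. Their bound on the total error has a
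round-off term of order $(\tmax/\Delta t)^2$. We improve this bound in two ways
without changing the time loop.

First, for smooth data and as long as the bound stays below the amplitude, we
bound the total error in the maximum norm by a quantity that grows linearly with
time and does not deteriorate at the CFL limit. For suitable grids and Courant
numbers close to~1, the binary64 program attains the round-off part of this
bound, up to a constant factor, on a sine wave.

Second, we get below this worst case by adding random noise, once, to the first
two time levels. We assume uniformly spaced machine numbers (fixed point, or
binary64 with data scaled into the gradual underflow range), no overflow, and a
coefficient that is not too close to a fraction with a small denominator. For
fixed final time and Courant number, and with high probability, the round-off
term is then of order at most $\Delta t^{-5/3}$ for one run and
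$\Delta t^{-3/2}$ for the mean of two runs, up to the square root of a
logarithm. Rounding is deterministic and to nearest, and no statistical
hypothesis is made on its errors. The proofs are not mechanized.
\end{abstract}

\noindent\textbf{Keywords:} acoustic wave equation, convergence of numerical
scheme, rounding error analysis, dither, smoothed analysis.

\section{Introduction}
\label{sec:intro}

A simulation departs from the equation it is meant to solve in two places. The
equation is replaced by a numerical scheme, which causes the method error, and
the scheme is run on machine numbers, which causes the round-off error. Refining
the grid reduces the first error but increases the number of roundings. The
accuracy that can be guaranteed for a program therefore depends on how fast its
round-off errors are known to accumulate.

Boldo, Cl\'ement, Filli\^atre, Mayero, Melquiond and Weis~\cite{BCFMMW14}
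studied this question for a C program that solves the one-dimensional wave
equation; see also~\cite{Bol09,BCFMMW13}. They proved that the round-off error
after $k$ steps is at most $78\cdot2^{-53}(k+1)(k+2)$. They deduced that the
discrete $L^2$ norm of the total error on $[0,\tmax]$ is at most
\begin{equation}
\label{eq:source}
C_e(\Delta x^2+\Delta t^2)+\frac{C_\Delta}{\Delta t^2}.
\end{equation}
Both constants grow like $\tmax^2$, and $C_e$ grows like $1/\xi$ when the
Courant number is $1-\xi$. Mezzarobba~\cite{Mez} later recast the round-off
analysis in terms of generating series. We know of no bound for this program
with a smaller power of $1/\Delta t$.

There are two established ways to obtain smaller bounds. One is to rewrite the
time loop, using a summed form~\cite{Hen62}, a wider state~\cite{Bar26}, or
stochastic rounding~\cite{CG}. The other is to keep the loop and to assume that
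its rounding errors behave like independent centered random
variables~\cite{Hen62,HM19}. That assumption can fail: Croci and Giles~\cite{CG}
and Barad~\cite{Bar26} describe computations in which rounding to nearest has a
persistent bias. Independence has been proved for generic discretized linear
maps~\cite{Vla}, but for a fixed number of steps, in the limit of infinite
precision. In a grid refinement the number of steps grows, and so does the
number of unknowns.

In this article we keep the time loop of~\cite{BCFMMW14} and make no assumption
on the statistics of its errors. We begin with the worst case. For a string of
unit length with $N$ cells and Courant number $\nu\le1$, the round-off error is
$O(2^{-53}k\min(k,N/\nu))$. This gives a total error bound in the maximum norm
that is linear in time and does not involve $\xi$ (Theorem~\ref{th:total1}). The
upper bound is elementary. We also show that the actual binary64 computation
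attains it in both regimes, up to a constant factor, for the datum $\sin\pi x$
and suitable grids and Courant numbers (Theorem~\ref{th:lower}). Hence no
worst-case analysis can lower the power of $1/\Delta t$ in~\eqref{eq:source}.

Our main result is that this power can be lowered by perturbing the input. We
add Gaussian noise, or \emph{dither}, to the first two time levels, and then run
the loop deterministically. Let $K$ be the number of steps and $q$ the spacing
of the machine numbers. The worst-case round-off term, of order $qKN/\nu$ for
$K\ge N/\nu$, is replaced with high probability by a term of order
\[
\frac{qKN^{2/3}}{\nu}\sqrt{\log(NK)}\quad\text{for one run},\qquad
\frac{qKN^{1/2}}{\nu}\sqrt{\log(NK)}\quad\text{for the mean of two runs}.
\]
These bounds hold at all grid points simultaneously, and they include the error
caused by the dither itself (Theorem~\ref{th:total2}). The result has two
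restrictions, besides the absence of overflow. The coefficient $\nu^2$ must
avoid a small neighborhood of the fractions with small denominators. The machine
numbers must also be uniformly spaced. This holds in fixed point, and it holds
for the unchanged binary64 loop when the data are scaled by $2^{-1024}$. It does
not hold for unscaled binary64 data. In two or more dimensions, under analogous
assumptions, the same proof gives a round-off bound that is linear in the number
of steps, up to logarithms (Theorem~\ref{th:dim}).

The proof does not show that errors made at different times are independent.
Instead, it shows that the computed state stays statistically close to a
Gaussian equilibrium of the scheme, under which the errors made at one time
level cancel in space. Several of its ingredients come from elsewhere.
\begin{itemize}
\item Leapfrog in integer arithmetic is a bijection, as exploited by Levesque
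and Verlet~\cite{LV93}.
\item Comparison with a moving equilibrium measure is the idea of Yau's relative
entropy method~\cite{Yau91}.
\item The chaining of Gaussian shifts in Lemma~\ref{lm:transport} is akin to the
group privacy bound of Bun and Steinke~\cite{BS16}.
\item Dither~\cite{Sch64}, antithetic pairs~\cite{HM56}, and the analysis of
algorithms on randomly perturbed input~\cite{ST04} are all classical.
\end{itemize}

Section~\ref{sec:scheme} presents the equation, the scheme, the program and its
inputs. Section~\ref{sec:conv} bounds the method error. The round-off error is
treated in Section~\ref{sec:worst} for the worst case and in
Section~\ref{sec:dither} for dithered data. Section~\ref{sec:total} combines
these bounds, and Section~\ref{sec:discussion} discusses their scope. The lower
bound is proved in Appendix~\ref{sec:lower}.

\section{Numerical Scheme for the Wave Equation}
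\label{sec:scheme}

The setting is that of the program in~\cite{BCFMMW14}: a string of unit length,
fixed at both ends and released from rest.

\subsection{Continuous Equation}

Let $c>0$. The function $p$ solves
\[
\frac{\partial^2p}{\partial t^2}=c^2\frac{\partial^2p}{\partial x^2},\qquad
p(0,t)=p(1,t)=0,\qquad p(x,0)=p_0(x),\qquad \frac{\partial p}{\partial t}(x,0)=0
\]
for $x\in[0,1]$ and $t\ge0$. We assume throughout that
\begin{equation}
\label{eq:M}
p_0(x)=\sum_{n\ge1}b_n\sin n\pi x,\qquad M:=\sum_{n\ge1}(n\pi)^3|b_n|<\infty,
\end{equation}
so that $p(x,t)=\sum_nb_n\cos(n\pi ct)\sin n\pi x$. Condition~\eqref{eq:M} holds
if $p$ is of class $C^4$ up to the boundary. In that case $p_0$ and $p_0''$
vanish at both ends, and the Cauchy--Schwarz inequality gives
$M\le\|p_0^{(4)}\|_{L^2}/\sqrt3$. As in~\cite{BCFMMW14}, we normalize so that
$|p|\le1$.

\subsection{Discrete Equations}

Let $N,K\ge2$ be integers. We set $\Delta x=1/N$, $\Delta t=\tmax/K$,
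$x_i=i\Delta x$ and $t^k=k\Delta t$. We assume the CFL condition
\[
0<\nu:=\frac{c\Delta t}{\Delta x}\le1,\qquad\text{and write } a:=\nu^2 .
\]
Vectors are indexed by $1\le i\le N-1$ and are extended by zero at $i=0$ and
$i=N$. The norms $\|\cdot\|_1$, $\ntwo{\cdot}$ and $\ninf{\cdot}$ are
unweighted. The norm used in~\eqref{eq:source} is
$\sqrt{\Delta x}\ntwo{\cdot}$, which is at most $\ninf{\cdot}$. Define
\[
(Ly)_i=2y_i-y_{i-1}-y_{i+1},\qquad C=I-\tfrac a2L .
\]
The scheme is
\begin{equation}
\label{eq:scheme}
p^0_i=p_0(x_i),\qquad p^1=Cp^0,\qquad p^{k+1}=2Cp^k-p^{k-1}.
\end{equation}
Let $T_k$ and $U_k$ be the Chebyshev polynomials, with
$T_k(\cos\omega)=\cos k\omega$ and
$U_k(\cos\omega)=\sin((k+1)\omega)/\sin\omega$. Then $p^k=T_k(C)p^0$.

For $n\ge1$, put
\[
\theta_n=\frac{n\pi}N,\qquad
\omega_n=2\arcsin\Bigl(\nu\Bigl|\sin\frac{\theta_n}2\Bigr|\Bigr),\qquad
(\varphi_n)_i=\sqrt{\frac2N}\,\sin i\theta_n .
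\]
We have $C\varphi_n=\cos(\omega_n)\varphi_n$. The vectors
$\varphi_1,\dots,\varphi_{N-1}$ form an orthonormal basis, and for these indices
\begin{equation}
\label{eq:sin}
\sin\omega_n=2\nu\sin\tfrac{\theta_n}2\sqrt{1-\nu^2\sin^2\tfrac{\theta_n}2}
\ \ge\ \nu\sin\theta_n>0 .
\end{equation}
In particular, $0<I-C^2\le I$ in the sense of symmetric matrices.

\subsection{C Program}
\label{sec:program}

The program of~\cite{BCFMMW14} stores approximations $g_i$ of $p_0(x_i)$ at
level~0. At each interior node it computes level~1 by
\begin{verbatim}
    dp = p[i+1][0] - 2.*p[i][0] + p[i-1][0];
    p[i][1] = p[i][0] + 0.5*a*dp;
\end{verbatim}
and the later levels by the \emph{time loop}, whose body is
\begin{verbatim}
    dp = p[i+1][k] - 2.*p[i][k] + p[i-1][k];
    p[i][k+1] = 2.*p[i][k] - p[i][k-1] + a*dp;
\end{verbatim}
Boundary values are set to zero. Each operation is performed separately in
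binary64, with rounding to nearest (ties to even) and gradual underflow.
Computed quantities are underlined. The verified preconditions
of~\cite{BCFMMW14} imply
\begin{equation}
\label{eq:spec}
0\le\ul a\le1,\qquad|\ul a-a|\le2^{-49},\qquad
|g_i-p_0(x_i)|\le14\cdot2^{-52},
\end{equation}
and we use nothing else about the inputs.

Let $[x]$ be the integer nearest to $x$, with ties to even, and let it act
entrywise on vectors. In fixed-point arithmetic with spacing $q$, the time loop
stores values $qP^k_i$, where the integer vectors $P^k$ satisfy
\begin{equation}
\label{eq:int}
P^{k+1}=2P^k-P^{k-1}-[aLP^k]\qquad(k\ge1).
\end{equation}
Whenever we use~\eqref{eq:int}, $a$ denotes the machine coefficient itself, so
that $\Delta t=\sqrt a\,\Delta x/c$. If the intended Courant number was $\nu'$,
this only relabels time. It changes $p(x,t^k)$ by at most
$k\Delta x\,|\nu-\nu'|M/\pi^2$.

The binary64 time loop carries out~\eqref{eq:int} when its data are suitably
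scaled.

\begin{lemma}
\label{lm:scaled}
Let $a\in(0,1]$ be a binary64 number. Let $P^0,\dots,P^K$ be integer vectors
that satisfy~\eqref{eq:int} and $\ninf{P^k}\le2^{51}$. If levels 0 and~1 hold
$2^{-1074}P^0$ and $2^{-1074}P^1$, then the time loop computes $2^{-1074}P^k$ at
each level $k\le K$.
\end{lemma}

\begin{proof}
The binary64 numbers of magnitude at most $2^{-1021}$ are exactly the multiples
$2^{-1074}j$ with $j\in\Z$ and $|j|\le2^{53}$. In units of $2^{-1074}$, the
intermediate results in \texttt{dp} and in \texttt{2.*p[i][k] - p[i][k-1]} are
integers of magnitude at most $2^{53}$, so they are exact. The product
\texttt{a*dp} is rounded to $-[a(LP^k)_i]$. The last sum is $P^{k+1}_i$, which
is representable.
\end{proof}

Thus scaling the data by $2^{-1024}$ gives fixed-point arithmetic with
$q=2^{-50}$ on the range $[-2,2]$.

\subsection{Dithered Initial Data}
\label{sec:input}

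Fix an integer $J\ge1$, and set
\[
\sigma=K\sqrt{N/J},\qquad w_n=\min\Bigl(1,\frac nJ,\frac{N-n}J\Bigr).
\]
Let $\alpha_n,\alpha_n'$, for $1\le n\le N-1$, be independent standard Gaussian
variables. The dither is the random solution of the three-term recurrence
in~\eqref{eq:scheme} given by
\begin{equation}
\label{eq:zeta}
\zeta^k=\sigma\sum_{n=1}^{N-1}\frac{w_n}{\sin\omega_n}
\bigl(\alpha_n\cos k\omega_n+\alpha_n'\sin k\omega_n\bigr)\varphi_n .
\end{equation}
Only $\zeta^0$ and $\zeta^1$ are ever generated. Given values $g_i$ with
$|g_i-p_0(x_i)|\le4q$, we put $\bar P^k=T_k(C)g/q$ and start~\eqref{eq:int} from
\begin{equation}
\label{eq:init}
P^0=[\bar P^0+\zeta^0],\qquad P^1=[\bar P^1+\zeta^1].
\end{equation}
This replaces the computation of the first two levels. We assume that the
quantities in brackets are formed exactly and rounded once. For $q=2^{-50}$, the
accuracy required of $g$ follows from~\eqref{eq:spec}.

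The condition on the coefficient is the following.
\begin{equation}
\label{eq:D}
\text{There are coprime integers $r,s$ with }\ \sqrt N\le s\le K\ \text{ and }\
\Bigl|2a-\frac rs\Bigr|\le\frac1{s^2}.
\end{equation}
It holds if a continued fraction convergent of $2a$ has its denominator in that
range, which is easy to test.

Most coefficients satisfy~\eqref{eq:D} when $K\gg\sqrt N$. By Dirichlet's
theorem, there are always coprime $r,s$ with $1\le s\le K$ and
$|2a-r/s|\le1/(sK)$. So~\eqref{eq:D} can fail only if $2a$ is within $1/(sK)$ of
a fraction with denominator $s<\sqrt N$. These values of $a\in(0,1]$ lie in
$O(N)$ intervals of total length at most $2\sqrt N/K$. Simple values such as
$a=1/4$ are among the exceptions.

\section{Convergence of the Scheme}
\label{sec:conv}

We bound the method error by the classical dispersion argument. It gives the
maximum norm directly and needs no margin in the CFL condition.

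\begin{lemma}
\label{lm:method}
For all $i$ and $k$,
\[
|p^k_i-p(x_i,t^k)|\le\frac{Mc\,t^k}{24}\,\Delta x^2 .
\]
\end{lemma}

\begin{proof}
By convexity, $\arcsin(\nu y)\le\nu\arcsin y$ for $y\in[0,1]$, so
$\omega_n\le\nu\theta_n$. Also,
\[
\omega_n\ge2\nu\sin(\theta_n/2)\ge\nu\theta_n-\nu\theta_n^3/24 .
\]
The error equals
$\sum_nb_n(\cos k\omega_n-\cos k\nu\theta_n)\sin i\theta_n$. Its magnitude is
therefore at most $\sum_n|b_n|k\nu\theta_n^3/24$, and $k\nu\Delta x=ct^k$.
\end{proof}

\section{Round-off Error in the Worst Case}
\label{sec:worst}

This section concerns the binary64 program with unscaled and undithered inputs
that satisfy~\eqref{eq:spec}. Its round-off error is $\Delta^k=\ul p^k-p^k$.

\subsection{Local Round-off Errors}

Define
\[
\delta^0=\ul p^0-p^0,\qquad
\delta^1=\ul p^1-C\ul p^0-C\delta^0,\qquad
\delta^{k+1}=\ul p^{k+1}-2C\ul p^k+\ul p^{k-1}.
\]
Up to sign, these are the local errors of~\cite[Section~5.1]{BCFMMW14}. It is
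shown there that, if the computed values at the levels before $k$ lie in
$[-2,2]$, then
\begin{equation}
\label{eq:local}
\ninf{\delta^k}\le78\cdot2^{-52}.
\end{equation}
Only~\eqref{eq:spec} is needed for this. In units of $2^{-52}$, the error on $a$
contributes at most 64 and the five roundings at most 12. At level~1 the first
contribution is halved, and $C\delta^0$ adds at most 14.

\subsection{Global Round-off Error}

We have $\Delta^0=\delta^0$, $\Delta^1=2C\Delta^0+\delta^1$, and
$\Delta^{k+1}=2C\Delta^k-\Delta^{k-1}+\delta^{k+1}$. Hence
\begin{equation}
\label{eq:duhamel}
\Delta^k=\sum_{j=0}^kU_j(C)\,\delta^{k-j}.
\end{equation}
The next lemma bounds the rows of the matrices $U_j(C)$. Its Euclidean bound is
used again in Section~\ref{sec:dither}.

\begin{lemma}
\label{lm:rows}
For all $j\ge0$, every row $v$ of $U_j(C)$ satisfies
\[
\ntwo v\le\frac1\nu\sqrt{\frac N2},\qquad
\|v\|_1\le\min\Bigl(j+1,\frac N{\sqrt2\,\nu}\Bigr).
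\]
\end{lemma}

\begin{proof}
Since $|U_j(\cos\omega)|\le1/\sin\omega$ and $4I-aL\ge a(4I-L)>0$, we have
\[
U_j(C)^2\le(I-C^2)^{-1}=(aL)^{-1}+(4I-aL)^{-1}
\le\frac1a\bigl(L^{-1}+(4I-L)^{-1}\bigr).
\]
The matrix $4I-L$ is conjugate to $L$ by the diagonal matrix of the signs
$(-1)^i$. So both inverses have the diagonal entries $i(N-i)/N\le N/4$. The
squared norm of row $i$ is $(U_j(C)^2)_{ii}$, which gives the first bound. The
Cauchy--Schwarz inequality then gives $\|v\|_1\le N/(\sqrt2\nu)$.

The bound $j+1$ is that of~\cite[Lemmas~5.1 and~5.2]{BCFMMW14}, which rests on a
positivity theorem of Askey and Gasper~\cite{AG72}. For $0<a<1$, the kernel of
$U_j(C)$ on the whole lattice $\Z$ is nonnegative and has sum $j+1$. The rows on
the finite string are obtained from it by odd reflection, which does not
increase the $\ell^1$ norm. The case $a=1$ follows by continuity.
\end{proof}

\subsection{Bound on the Global Round-off Error}

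\begin{theorem}
\label{th:upper}
Assume~\eqref{eq:spec}. If the computed values at the levels before $k$ lie in
$[-2,2]$, then
\[
\ninf{\Delta^k}\le R_k:=78\cdot2^{-52}\,(k+1)
\min\Bigl(\frac{k+2}2,\frac N{\sqrt2\,\nu}\Bigr).
\]
\end{theorem}

\begin{proof}
Insert~\eqref{eq:local} and Lemma~\ref{lm:rows} into~\eqref{eq:duhamel}.
\end{proof}

The first term of the minimum is the bound of~\cite{BCFMMW14}. The second is
smaller once the wave has crossed the string about $\sqrt2$ times. Both orders
of growth occur in the actual program.

\begin{theorem}
\label{th:lower}
Let $N$ be odd with $65\le N\le2^{23}$. Let $p_0(x)=\sin\pi x$ and
$a=1-2^{-60}N^2$. Let $g_i$ be a multiple of $2^{-50}$ nearest to $p_0(x_i)$,
and let $\ul a$ satisfy~\eqref{eq:spec}. At every node with
$|x_i-\frac12|\le\frac1{12}$, both $|\Delta_i^k|$ and
$|\ul p^k_i-p(x_i,t^k)|$ are at least
\begin{enumerate}
\item[(a)] $2^{-58}k^2-2^{-51}$, if $k\le N/4$;
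\item[(b)] $2^{-60}kN-2^{-51}$, if $N\le2^{12}$, $k\equiv(N-1)/2\pmod N$ and
$kN\le2^{57}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:lower}. It shows that every rounding erases
the difference between $\ul a$ and~1, so that the program propagates the wave at
the wrong speed. The bounds hold on about a sixth of the nodes, so the errors
have the same order in the norm of~\eqref{eq:source}.

\section{Round-off Error for Dithered Data}
\label{sec:dither}

We now study~\eqref{eq:int} with the initial values~\eqref{eq:init}. Let $Q^k$
be the exact solution of $Q^{k+1}=2CQ^k-Q^{k-1}$ with $Q^0=P^0$ and $Q^1=P^1$.
Put $\psi(x)=x-[x]$. The local error at step $l$ is $\psi(aLP^l)$, and
\begin{equation}
\label{eq:duhamel2}
P^k-Q^k=\sum_{l=1}^{k-1}U_{k-1-l}(C)\,\psi(aLP^l).
\end{equation}

Without dither, the errors can add up coherently even when~\eqref{eq:D} holds.
Take $P^0_i=P^1_i=i(N-i)$. Then $(LP^l)_i=2$ wherever the boundary is not yet
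felt, so $P^k_i-Q^k_i=\psi(2a)k(k-1)/2$ for $k\le\min(i,N-i)$.

The plan is as follows. We first bound the terms of~\eqref{eq:duhamel2} as if
the state had a Gaussian equilibrium distribution. We then show that events that
are rare at equilibrium remain rare for the computed state.

\subsection{Local Round-off Errors at Equilibrium}

The discrete energy of a pair of consecutive levels is, up to a constant factor,
\begin{equation}
\label{eq:H}
H(X,Y)=\ntwo{Y-CX}^2+\langle(I-C^2)X,X\rangle
=\ntwo{X-CY}^2+\langle(I-C^2)Y,Y\rangle .
\end{equation}
This form is positive definite. For $l\ge1$, let $\gamma_l$ be the Gaussian
probability measure on pairs $(X,Y)$ with density proportional to
\[
\exp\Bigl(-\frac{H(X-\bar P^{l-1},\,Y-\bar P^l)}{2\sigma^2}\Bigr).
\]
We use three properties of $\gamma_l$, all of which follow from~\eqref{eq:H}.
\begin{enumerate}
\item[(G1)] The exact step $A(X,Y)=(Y,2CY-X)$ maps $\gamma_l$ to $\gamma_{l+1}$.
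Indeed, it preserves $H$ and Lebesgue measure, and it maps one center to the
next.
\item[(G2)] Conditionally on $X$, the vector $Y$ is Gaussian with covariance
$\sigma^2I$.
\item[(G3)] The covariance of $Y$ is $\sigma^2(I-C^2)^{-1}\ge\sigma^2I$.
\end{enumerate}

The first lemma bounds the mean of one rounding error. Its first step is the
Denjoy--Koksma inequality for the sawtooth function, whose short proof we
include.

\begin{lemma}
\label{lm:bias}
Let $|\alpha-r/s|\le s^{-2}$, with $r$ and $s\ge1$ coprime, and let $Z$ be a
standard Gaussian variable. For all real $x$ and $y$,
\[
\bigl|\E\,\psi(x+\alpha[y+\sigma Z])\bigr|\le\beta:=\frac2s+\frac s{5\sigma}.
\]
\end{lemma}

\begin{proof}
Let $x'$ be real, and consider the points $x'+j\alpha$ modulo~1, for
$0\le j<s$. They are obtained by moving the equally spaced points $x'+jr/s$ by
less than $1/s$, all in the same direction. So the circle splits into $s$
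half-open arcs of length $1/s$, each containing exactly one of them. The
oscillation of $\psi$ is at most~1 on the arc containing $1/2$, whichever way
ties are broken, and at most $1/s$ on each other arc. Since $\psi$ has mean
zero, its sum over these $s$ points has magnitude at most~2. It follows that,
for every finite interval $\mathcal I$ of integers,
\begin{equation}
\label{eq:koksma}
\Bigl|\sum_{j\in\mathcal I}\psi(x+\alpha j)\Bigr|\le\frac{2|\mathcal I|}s+\frac s2 .
\end{equation}

The law $\mu$ of $[y+\sigma Z]$ is unimodal, with maximum
$\mu^*\le1/(\sigma\sqrt{2\pi})$. For $0<h<\mu^*$, the level set
$\mathcal I_h=\{j:\mu(j)>h\}$ is therefore an interval. We have
$\mu=\int_0^{\mu^*}\mathbf 1_{\mathcal I_h}\,dh$ and
$\int_0^{\mu^*}|\mathcal I_h|\,dh=1$. Integrating~\eqref{eq:koksma} gives the
bound $2/s+s\mu^*/2\le\beta$.
\end{proof}

The second lemma shows that, at equilibrium, the errors made at one time level
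cancel in space.

\begin{lemma}
\label{lm:hoeffding}
Assume~\eqref{eq:D}, and let $\beta$ be as in Lemma~\ref{lm:bias}. Let $u$ be a
vector supported either on the even nodes or on the odd nodes. For $z>0$, let
\[
B(u,z)=\Bigl\{(X,Y):\ \langle u,\psi(aL[Y])\rangle>
\beta\|u\|_1+\frac z2\ntwo u\Bigr\}.
\]
Then $\gamma_l(B(u,z))\le e^{-z^2/2}$ for all $l\ge1$.
\end{lemma}

\begin{proof}
We may assume $u\neq0$. By (G3), $Y$ has the law of $Y'+\sigma Z$, where $Z$ is
a standard Gaussian vector independent of $Y'$. Condition on $Y'$ and on the
entries of $Z$ whose parity is opposite to that of the support of $u$. For $i$
in the support,
\[
a(L[Y])_i=2a\,[Y_i'+\sigma Z_i]-a\bigl([Y_{i-1}]+[Y_{i+1}]\bigr),
\]
and the last term is fixed by the conditioning. The variables
$\psi(a(L[Y])_i)$ are thus conditionally independent. They lie in
$[-\frac12,\frac12]$, and their means have magnitude at most $\beta$ by
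Lemma~\ref{lm:bias} with $\alpha=2a$.

Hoeffding's inequality~\cite{Hoe63} states that a sum of independent variables
with ranges of lengths $|u_i|$ exceeds its mean by $x>0$ with probability at
most $\exp(-2x^2/\ntwo u^2)$. Take $x=z\ntwo u/2$, and average over the
conditioning.
\end{proof}

\subsection{Distribution of the Computed State}

The rounding error of a step depends only on the current level, and not on the
previous one. The next lemma shows that such a perturbation of the exact step
changes Gaussian tail probabilities slowly, however irregular it is.

\begin{lemma}
\label{lm:transport}
Let $\rho>0$, and let $G:\R^{N-1}\to\R^{N-1}$ be a Borel map with
$\ntwo{G(Y)}\le\rho\sigma$ for all $Y$. Put
\[
\Phi(X,Y)=\bigl(Y,\ 2CY-X+G(Y)\bigr).
\]
If $B$ is a Borel set with $\gamma_{l+1}(B)\le e^{-z^2/2}$, and $z>\rho$, then
\[
\gamma_l(\Phi^{-1}B)\le e^{-(z-\rho)^2/2}.
\]
\end{lemma}

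\begin{proof}
We have $\Phi=\Psi\circ A$, where $\Psi(X,Y)=(X,Y+G(X))$. By (G1), the image of
$\gamma_l$ under $\Phi$ is the image of $\gamma_{l+1}$ under $\Psi$.

All expectations below are taken under $\gamma_{l+1}$. Let $V=Y-\E(Y\mid X)$. By
(G2), conditionally on $X$, the vector $V$ is centered Gaussian with covariance
$\sigma^2I$, and $\Psi$ translates it by $G(X)$. The image measure therefore has
the density
\[
\Lambda=\exp\Bigl(\frac{\langle V,G(X)\rangle}{\sigma^2}
-\frac{\ntwo{G(X)}^2}{2\sigma^2}\Bigr)
\]
with respect to $\gamma_{l+1}$. For $\kappa>1$, integrating first in $V$ gives
\[
\E\,\Lambda^\kappa=\E\exp\Bigl(\frac{\kappa(\kappa-1)\ntwo{G(X)}^2}{2\sigma^2}\Bigr)
\le e^{\kappa(\kappa-1)\rho^2/2}.
\]
By H\"older's inequality,
\[
\gamma_l(\Phi^{-1}B)=\E(\Lambda\mathbf 1_B)
\le\exp\Bigl(\frac{(\kappa-1)\rho^2}2-\Bigl(1-\frac1\kappa\Bigr)\frac{z^2}2\Bigr).
\]
The choice $\kappa=z/\rho$ gives the result.
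\end{proof}

To apply this lemma to the integer recurrence, we lift the recurrence to real
vectors. Set
\[
\tilde P^0=\bar P^0+\zeta^0,\qquad\tilde P^1=\bar P^1+\zeta^1,\qquad
\tilde P^{l+1}=2[\tilde P^l]-\tilde P^{l-1}-\bigl[aL[\tilde P^l]\bigr].
\]

\begin{lemma}
\label{lm:lift}
The lifted sequence has the following properties.
\begin{enumerate}
\item[(a)] Almost surely, $P^l=[\tilde P^l]$ for all $l$.
\item[(b)] $(\tilde P^l,\tilde P^{l+1})=\Phi(\tilde P^{l-1},\tilde P^l)$, where
$\Phi$ is as in Lemma~\ref{lm:transport} and $\ntwo{G}\le\frac32\sqrt N$
everywhere.
\item[(c)] The law of $(\tilde P^0,\tilde P^1)$ has a density at most $e^{4J}$
with respect to $\gamma_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Almost surely, no entry of $\tilde P^0$ or $\tilde P^1$ is a half-integer.
Then $\ninf{\tilde P^l-P^l}<\frac12$ for $l=0,1$. If this holds at levels $l-1$
and $l$, comparison with~\eqref{eq:int} gives
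$\tilde P^{l+1}-P^{l+1}=-(\tilde P^{l-1}-P^{l-1})$. So it holds at level $l+1$.

(b) Take $G(Y)=2C([Y]-Y)+\psi(aL[Y])$. The entries of $[Y]-Y$ and of
$\psi(aL[Y])$ have magnitude at most $\frac12$, and $C$ has spectral norm at
most~1.

(c) From~\eqref{eq:zeta} and~\eqref{eq:H},
\[
H(\zeta^0,\zeta^1)=\sigma^2\sum_nw_n^2(\alpha_n^2+\alpha_n'^2).
\]
Hence $\gamma_1$ is the law obtained when every $w_n$ is replaced by~1. For
$0<w\le1$, the centered Gaussian law of variance $w^2$ has density at most $1/w$
with respect to the standard one. The density in question is thus at most
\[
\prod_{n=1}^{N-1}w_n^{-2}\le\Bigl(\frac{J^J}{J!}\Bigr)^4\le e^{4J}.\qedhere
\]
\end{proof}

\subsection{Bound on the Global Round-off Error}

For a failure probability $\eta\in(0,1)$, we set
\begin{equation}
\label{eq:tau}
\tau=\sqrt{2\ln(6NK^2/\eta)} .
\end{equation}

\begin{theorem}
\label{th:dither}
Assume~\eqref{eq:D}, and let $P^k$ be defined by~\eqref{eq:int}
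and~\eqref{eq:init}. With probability at least $1-\eta$, both of the following
bounds hold:
\begin{align}
\label{eq:roundoff}
\ninf{P^k-Q^k}&\le(k-1)\frac{\sqrt N}\nu\Bigl(\frac\tau2+4\sqrt J\Bigr)
&&(1\le k\le K),\\
\label{eq:noise}
\ninf{\zeta^k}&\le\frac{\sqrt2\,\tau KN}{\nu J}&&(0\le k\le K).
\end{align}
\end{theorem}

\begin{proof}
Let $z=\tau+\frac92\sqrt J$ and
$\rho=\frac32\sqrt N/\sigma=\frac32\sqrt J/K$. Let $1\le l\le K-1$, and let $u$
be supported on one parity class. By Lemma~\ref{lm:hoeffding},
$\gamma_l(B(u,z))\le e^{-z^2/2}$. We apply Lemma~\ref{lm:transport} $l-1$ times,
with the map of Lemma~\ref{lm:lift}(b). Since $(l-1)\rho\le\frac32\sqrt J$, the
preimage of $B(u,z)$ under $\Phi^{l-1}$ has $\gamma_1$-measure at most
$\exp(-(\tau+3\sqrt J)^2/2)$. By Lemma~\ref{lm:lift}(c),
\begin{equation}
\label{eq:event}
\mathbb P\bigl((\tilde P^{l-1},\tilde P^l)\in B(u,z)\bigr)
\le e^{4J}e^{-(\tau+3\sqrt J)^2/2}\le e^{-\tau^2/2}.
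\end{equation}

We use~\eqref{eq:event} for each such $l$, taking for $\pm u$ the even part and
the odd part of each row $v$ of $U_j(C)$, for $0\le j\le K-2$. This gives at
most $4NK^2$ events. Suppose that none of them occurs. The Euclidean norms of
the two parts of $v$ add up to at most $\sqrt2\ntwo v$. By
Lemma~\ref{lm:lift}(a),
\begin{equation}
\label{eq:onestep}
|\langle v,\psi(aLP^l)\rangle|\le\beta\|v\|_1+\frac z{\sqrt2}\ntwo v
\le\Bigl(\beta\sqrt N+\frac z{\sqrt2}\Bigr)\ntwo v .
\end{equation}
Condition~\eqref{eq:D} gives $\beta\sqrt N\le2+\sqrt J/5\le2.2\sqrt J$. By
Lemma~\ref{lm:rows}, the right-hand side of~\eqref{eq:onestep} is at most
\[
\frac{\sqrt N}\nu\Bigl(\frac{2.2}{\sqrt2}\sqrt J+\frac\tau2+\frac94\sqrt J\Bigr)
\le\frac{\sqrt N}\nu\Bigl(\frac\tau2+4\sqrt J\Bigr).
\]
Summing over $l$ in~\eqref{eq:duhamel2} proves~\eqref{eq:roundoff}.

Next, $\zeta^k_i$ is a centered Gaussian variable. By~\eqref{eq:sin},
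$\sin\omega_n\ge2\nu\min(n,N-n)/N$. Its variance is therefore at most
\[
\frac{2\sigma^2}N\sum_{n=1}^{N-1}\frac{w_n^2}{\sin^2\omega_n}
\le\frac{\sigma^2N}{\nu^2}\sum_{m\ge1}\min\Bigl(\frac1{J^2},\frac1{m^2}\Bigr)
\le\frac{2\sigma^2N}{\nu^2J}=\frac{2K^2N^2}{\nu^2J^2}.
\]
So~\eqref{eq:noise} fails with probability at most
$2N(K+1)e^{-\tau^2/2}\le2NK^2e^{-\tau^2/2}$. The total failure probability is at
most $6NK^2e^{-\tau^2/2}=\eta$.
\end{proof}

\section{Total Error of the C Program}
\label{sec:total}

We now add the method error to the round-off error. In doing so, we also check
that the computed values stay in the range assumed above.

\subsection{Arbitrary Admissible Inputs}

\begin{theorem}
\label{th:total1}
Assume~\eqref{eq:M}, $|p|\le1$, $0<\nu\le1$ and~\eqref{eq:spec}. The values
computed by the binary64 program satisfy
\[
\max_i|\ul p_i^k-p(x_i,t^k)|\le\frac{Mc\,t^k}{24}\Delta x^2
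+78\cdot2^{-52}(k+1)\min\Bigl(\frac{k+2}2,\frac N{\sqrt2\,\nu}\Bigr)
\]
for every $k$ at which the right-hand side is at most~1.
\end{theorem}

\begin{proof}
We argue by induction on $k$. The right-hand side increases with $k$, so the
computed values at earlier levels lie in $[-2,2]$. Theorem~\ref{th:upper} and
Lemma~\ref{lm:method} then give the bound at level $k$.
\end{proof}

The round-off term is at most
$111\cdot2^{-53}(t^k+\Delta t)/(c\Delta t^2)$. Both terms are thus linear in
time, where those of~\eqref{eq:source} are quadratic, and neither depends on the
distance to the CFL limit.

\subsection{Dithered Inputs}

Let $E_0=Mc\,\tmax\Delta x^2/24$, and let $\tau$ be given by~\eqref{eq:tau}.

\begin{theorem}
\label{th:total2}
Assume~\eqref{eq:M}, $0<\nu\le1$ and~\eqref{eq:D}. Let $q>0$, and assume
$|g_i-p_0(x_i)|\le4q$ for all $i$.
\begin{enumerate}
\item[(a)] Take $J=\lceil N^{1/3}\rceil$, and define $P^k$ by~\eqref{eq:int}
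and~\eqref{eq:init}. With probability at least $1-\eta$,
\[
\max_{i,\,k\le K}|qP_i^k-p(x_i,t^k)|\le E_0+(2\tau+8)\frac{qKN^{2/3}}\nu .
\]
\item[(b)] Take $J=1$. Let $P_+^k$ and $P_-^k$ be the runs obtained with the
dithers $\zeta$ and $-\zeta$. With probability at least $1-2\eta$,
\[
\max_{i,\,k\le K}\Bigl|q\frac{P_{+,i}^k+P_{-,i}^k}2-p(x_i,t^k)\Bigr|
\le E_0+\Bigl(\frac\tau2+5\Bigr)\frac{qKN^{1/2}}\nu .
\]
\end{enumerate}
Suppose in addition that $q=2^{-50}$, that $a$ is a binary64 number, that
$|p|\le1$, and that
\begin{equation}
\label{eq:range}
E_0+(2\tau+8)\frac{qKN}\nu\le1 .
\end{equation}
Then the same bounds hold, with the same probabilities, for the unchanged
binary64 time loop, when its first two levels are $2^{-1024}qP^0$ and
$2^{-1024}qP^1$ and its results are scaled back by $2^{1024}$.
\end{theorem}

\begin{proof}
Let $r^j=P^j-\bar P^j-\zeta^j$ for $j=0,1$, so that $\ninf{r^j}\le\frac12$. With
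the conventions $U_{-1}=0$ and $U_{-2}=-1$, linearity gives
\[
Q^k=\frac{p^k}q+\zeta^k+T_k(C)\frac{g-p^0}q+U_{k-1}(C)r^1-U_{k-2}(C)r^0 .
\]
Since $T_k(C)$ has spectral norm at most~1, the third term has maximum norm at
most $4\sqrt N$. By Lemma~\ref{lm:rows}, the last two terms together have
maximum norm at most $N/(\sqrt2\nu)$. This is at most $K\sqrt N/\nu$,
because~\eqref{eq:D} implies $K\ge\sqrt N$.

On the event of Theorem~\ref{th:dither}, we add~\eqref{eq:roundoff} and obtain,
for all $k\le K$,
\begin{equation}
\label{eq:combined}
\ninf{qP^k-p^k-q\zeta^k}\le\frac{qK\sqrt N}\nu\Bigl(\frac\tau2+5\sqrt J\Bigr).
\end{equation}
Here the term $4\sqrt N$ has been absorbed by replacing $k-1$ with $K$.

For (a), we have $N^{1/3}\le J\le2N^{1/3}$. The sum of~\eqref{eq:combined} and
$q$ times~\eqref{eq:noise} is at most
\[
\Bigl(\frac\tau2+5\sqrt2+\sqrt2\,\tau\Bigr)\frac{qKN^{2/3}}\nu
\le(2\tau+8)\frac{qKN^{2/3}}\nu .
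\]
Lemma~\ref{lm:method} adds $E_0$.

For (b), the dither $-\zeta$ has the same law as $\zeta$.
So the event of Theorem~\ref{th:dither} holds for both runs with probability at
least $1-2\eta$. The terms $\pm q\zeta^k$ in~\eqref{eq:combined} cancel in the
mean, and Lemma~\ref{lm:method} again adds $E_0$.

Finally, on these events, \eqref{eq:combined} and~\eqref{eq:noise} show that
each individual run differs from $p$ by at most the left-hand side
of~\eqref{eq:range}. Hence $\ninf{P^k}\le2/q=2^{51}$ for all $k\le K$, and
Lemma~\ref{lm:scaled} applies.
\end{proof}

For fixed $c$, $\tmax$ and $\eta$, and a Courant number bounded away from zero,
both $K$ and $N$ are of order $1/\Delta t$. The two bounds then read
\[
O\Bigl(\Delta x^2+\frac{q\sqrt{\log(1/\Delta t)}}{\Delta t^{5/3}}\Bigr)
\qquad\text{and}\qquad
O\Bigl(\Delta x^2+\frac{q\sqrt{\log(1/\Delta t)}}{\Delta t^{3/2}}\Bigr).
\]
Optimizing the grid in a bound of the form~\eqref{eq:source} guarantees an
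accuracy of order $q^{1/2}$. Up to logarithms, the new bounds guarantee
$q^{6/11}$ and $q^{4/7}$.

\section{Discussion}
\label{sec:discussion}

We comment on the hypotheses, extend the round-off bound to higher dimensions,
and list some questions that remain open.

\subsection{Scope of the Results}

Theorem~\ref{th:total1} applies to the program and inputs of~\cite{BCFMMW14} as
they are. Theorem~\ref{th:total2} keeps the time loop and its storage, but it
changes the first two levels and the scale of the data. The proof needs both
changes. Dithering two levels gives the initial law a density with respect to
$\gamma_1$. Uniform spacing makes the rounding error of a step independent of
the older level, so that the step is a shear. For unscaled floating-point data
this fails when a value moves from one binade to another, and we prove nothing
beyond Theorem~\ref{th:total1} in that case.

If the loop may be rewritten, the remedies recalled in Section~\ref{sec:intro}
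will usually be preferable. The content of Theorem~\ref{th:total2} is that the
deterministic errors of the existing loop provably cancel, over a number of
steps that can be a power of $1/q$. Unlike most of~\cite{BCFMMW14}, none of our
proofs has been checked by a proof assistant.

\subsection{Higher Dimensions}

Let $\Omega\subset\Z^d$ be a finite set of $n\ge2$ nodes, and let $L$ be $2dI$
minus its adjacency matrix. Let $0<a\le1/d$, which is the CFL condition, and
$C=I-aL/2$. The recurrence~\eqref{eq:int}, the exact solution $Q^k$ and the form
$H$ are defined as before. So are the measures $\gamma_l$, whose centers
$\bar P^l$ may be any exact solution of the three-term recurrence. Put
\[
\Gamma=\frac2a\max_i(L^{-1})_{ii}.
\]
The quantity $2d(L^{-1})_{ii}$ is the expected number of visits to $i$ by a
simple random walk started at $i$, before it leaves $\Omega$. It is $O(\log n)$
for $d=2$, and is bounded independently of $\Omega$ for $d\ge3$~\cite{LL10}.

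\begin{theorem}
\label{th:dim}
Assume $|2da-r/s|\le s^{-2}$, with $r,s$ coprime and $s\ge\sqrt n$. Let
$\sigma\ge\max(K,s)\sqrt n$, and let $(P^0,P^1)$ be a sample of $\gamma_1$
rounded to integers. Put $\tau=\sqrt{2\ln(6nK^2/\eta)}$. With probability at
least $1-\eta$, the integer recurrence~\eqref{eq:int} satisfies
\[
\ninf{P^k-Q^k}\le k(\tau+4)\sqrt\Gamma\qquad\text{for all }k\le K .
\]
\end{theorem}

\begin{proof}
Define the parity of a node as that of the sum of its coordinates. The matrix
$4dI-L$ is conjugate to $L$ by the parity signs. So the spectrum of $L$ lies in
$(0,4d)$, and $0<I-C^2\le I$. Moreover $4I-aL\ge a(4dI-L)$. The proof of
Lemma~\ref{lm:rows} then gives $\ntwo v^2\le\Gamma$ for every row $v$ of
$U_j(C)$.

Neighboring nodes have opposite parities, so Lemma~\ref{lm:hoeffding} holds with
$\alpha=2da$, and $\beta\sqrt n\le2.2$. Lemmas~\ref{lm:transport}
and~\ref{lm:lift}(a),(b) hold with $\rho=\frac32\sqrt n/\sigma\le3/(2K)$. The
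initial law of the lifted sequence is $\gamma_1$ itself.
Hence~\eqref{eq:event} holds with $z=\tau+\frac32$ and final bound
$e^{-\tau^2/2}$. Outside at most $4nK^2$ such events, \eqref{eq:onestep}, with
$n$ in place of $N$, bounds each term of~\eqref{eq:duhamel2} by
$(2.2+z/\sqrt2)\sqrt\Gamma\le(\tau+4)\sqrt\Gamma$.
\end{proof}

\subsection{Future Work}

We do not know whether the exponents $5/3$ and $3/2$ are optimal. A model with
independent errors predicts the exponent~1, but proving this would require
cancellation between time levels, which our argument does not use. It is also
open whether a subquadratic bound holds for unscaled floating-point data, or
when only level~0 is dithered.

The proof of Theorem~\ref{th:dither} uses only finite-dimensional Gaussian
integrals and elementary inequalities. It is therefore a reasonable candidate
for formalization alongside the existing proof of the program.

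\section{Conclusion}

We have obtained the following bounds for the time loop of~\cite{BCFMMW14}, with
smooth data, zero initial velocity, and computed values that stay in range.
\begin{itemize}
\item \emph{Method error}: it is at most $Mct\,\Delta x^2/24$ in the maximum
norm, for every Courant number up to and including~1.
\item \emph{Worst-case round-off error}: it is $O(2^{-53}k\min(k,N/\nu))$. For
suitable grids and Courant numbers close to~1, the binary64 program attains this
order.
\item \emph{Total error with dithered data}: with uniformly spaced machine
numbers and under condition~\eqref{eq:D}, the term of order $\Delta t^{-2}$
in~\eqref{eq:source} is replaced, with high probability and up to a logarithmic
factor, by $\Delta t^{-5/3}$ for one run and $\Delta t^{-3/2}$ for the mean of
two runs.
\end{itemize}

\appendix

\section{A Computation That Attains the Worst Case}
\label{sec:lower}

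We prove Theorem~\ref{th:lower}. Put $\theta=\pi/N$, $\mu=2^{-51}$ and
$\varepsilon=1-a=2^{-60}N^2$, so that $2^{-48}\le\varepsilon\le2^{-14}$. Extend
$g$ to an odd $2N$-periodic sequence, and set
\[
W_i^k=\tfrac12(g_{i+k}+g_{i-k}),\qquad S_i^k=\sin i\theta\,\cos k\theta .
\]
The array $W$ solves the scheme with coefficient~1 and initial values $g$. Its
entries are multiples of $\mu$ in $[-1,1]$, and $|W^k_i-S^k_i|\le\mu$. We first
show that the program computes $W$ at the nodes concerned.

Call a node $(i,k+1)$, with $k\ge0$ and $1\le i\le N-1$, \emph{safe} if
$|S_i^{k+1}|\ge4\mu N^2$. Suppose that the values read by the program at a safe
node are those of $W$. The intermediate results in \texttt{dp} and in
\texttt{2.*p[i][k] - p[i][k-1]} are multiples of $\mu$ of magnitude at most~4,
so they are exact. Write $D=-(LW^k)_i$ for the value of \texttt{dp}.

Since $N$ is odd, $|\cos j\theta|\ge\sin(\theta/2)$ for every integer $j$.
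Consecutive cosines differ by at most $2\sin(\theta/2)$, so
$|S_i^k|\le3|S_i^{k+1}|$. Therefore
\[
|D|\le\theta^2|S_i^k|+4\mu\le\frac{3\pi^2+1}{N^2}|S_i^{k+1}|
<\frac{31}{N^2}|W_i^{k+1}| .
\]
The rounded product of $\ul a$ and $D$ is $(1-\varepsilon')D$, where
$|\varepsilon'|\le\varepsilon+2^{-49}+2^{-53}\le2\varepsilon$. The exact result
of the last addition is thus $W_i^{k+1}-\varepsilon'D$ for $k\ge1$, and
$W_i^1-\varepsilon'D/2$ for $k=0$. In both cases,
\[
|\varepsilon'D|<31\cdot2^{-59}|W_i^{k+1}|<2^{-54}|W_i^{k+1}| .
\]
The neighbors of a normal binary64 number $y$ are at distance at least
$2^{-53}|y|$ from it. So the sum is rounded to $W_i^{k+1}$. By induction,
$\ul p_i^k=W_i^k$ whenever all the interior nodes of positive level in the
dependency cone of $(i,k)$ are safe.

In case (a), the cone lies in $\frac16\le x\le\frac56$ and at levels at most
$N/4$. There $|S|\ge1/(2\sqrt2)>2^{-49}N^2$, so its nodes are safe. In case (b),
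every interior node is safe, because
\[
|S|\ge\sin\theta\,\sin(\theta/2)\ge2/N^2\ge2^{-49}N^2 .
\]
In both cases, $|\ul p_i^k-S_i^k|\le\mu$.

It remains to compare $S$ with the exact values. We have
$p_i^k=\sin i\theta\cos k\omega_1$ and
$p(x_i,t^k)=\sin i\theta\cos k\nu\theta$. Let $\phi$ be either $\omega_1$ or
$\nu\theta$. Since $\omega_1\le\nu\theta$, we have
$\theta-\phi\ge(1-\nu)\theta$. From
$\sin(\theta/2)-\sin(\omega_1/2)=(1-\nu)\sin(\theta/2)$, we get
$\theta-\phi\le2(1-\nu)\tan(\theta/2)$. Hence
\[
\tfrac12\varepsilon\theta\le\theta-\phi\le\varepsilon\theta .
\]
At the nodes considered, $\sin i\theta\ge\cos(\pi/12)>0.96$. Each of the two
errors is therefore at least
\[
0.96\,\Bigl|\int_{k\phi}^{k\theta}\sin y\,dy\Bigr|-\mu .
\]

In case (a), $k\theta\le\pi/4$, so $\sin y\ge0.9\,y\ge0.89\,k\theta$ on the
interval of integration. The error is at least
\[
0.96\cdot0.89\cdot\tfrac12\varepsilon\theta^2k^2-\mu\ge2^{-58}k^2-\mu,
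\]
because $\varepsilon\theta^2=2^{-60}\pi^2$.

In case (b), $k\theta\equiv\pi/2-\theta/2\pmod\pi$, and the interval has length
at most $k\varepsilon\theta=2^{-60}\pi kN\le\pi/8$. So $\sin y$ keeps one sign
on it, and $|\sin y|\ge\cos(\pi/8+\theta/2)>0.9$. The error is at least
\[
0.96\cdot0.9\cdot\tfrac12\cdot2^{-60}\pi kN-\mu\ge2^{-60}kN-\mu .
\]
This proves Theorem~\ref{th:lower}.\qed

\end{document}
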